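# Curvature Delay Is Additive for Convex Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order methods spend most of their time forming and factorizing matrices. We study this cost in the split-client model of Chayti and Jaggi, where a factorization takes $\tau$ times as long as a gradient step. Our objectives have the form $c^\top x+\sum_{i=1}^n\ell_i(a_i^\top x)$, with $d$ variables and arbitrary convex losses, so they include logistic regression and linear programming. We give a randomized method that halves its error bound with $O(\log n\log\log n)$ factorizations and $\tilde O(\sqrt d)$ gradient-type steps. No smoothness or strong convexity is needed. The wall-clock time is $\tilde O((\tau+\sqrt d)\log(1/\varepsilon))$: the delay is added to the number of steps, not multiplied by it. For linear programs, this matches the $\tilde O(\sqrt{\mathrm{rank}})$ linear solves per halving of Lee and Sidford while using only polylogarithmically many distinct matrices.

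## 1 Introduction

Newton-type methods reach high accuracy in few iterations, but each iteration builds and factorizes a new curvature matrix. Solving another system with an existing factorization is far cheaper. Chayti & Jaggi (2025) model this imbalance with a fast gradient client and a curvature client whose jobs take $\tau$ time units. For cubic regularization, they reduce the price of the delay from a factor $\tau$ to a factor $\sqrt\tau$.

For black-box objectives, a polynomial factor in $\tau$ is known to be unavoidable (Section 3). Many objectives on which Newton's method is used are not black boxes, however. The main experiments of Chayti and Jaggi concern logistic regression, where every Hessian has the form $A^\top DA$. For problems with this structure, interior-point methods halve the error in $O(\sqrt n)$ steps. For linear programs, Lee & Sidford (2014; 2019) reduced this to $\tilde O(\sqrt d)$. In both cases the matrix changes at every step.

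This leads to our question: *can $\tilde O(\sqrt d)$ steps suffice when almost none of them receives new curvature?*

We show that they can, for every choice of convex losses. Our **contributions** are the following.

1. **Additive delay.** Each halving takes $O(\log n\log\log n)$ factorizations and $\tilde O(\sqrt d)$ matrix–vector products and back-solves. The remaining arithmetic is $\tilde O(nd)$, about the cost of reading a dense data matrix once.

2. **A new route to $\sqrt{\mathrm{rank}}$.** We replace the continuously reweighted barrier of Lee and Sidford by an average of $O(\log n)$ weighted centers. The construction applies to general convex losses.

3. **Weighted centering with one factorization.** We compute each center with $\tilde O(\sqrt d)$ back-solves, however many losses there are and however small their weights.

## 2 Problem Setup

Let $A\in\mathbb R^{n\times d}$, $n\ge d$, have nonzero rows $a_i^\top$. We minimize

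$$f(x)=c^\top x+\sum_{i=1}^n\ell_i(a_i^\top x),\qquad \ell_i:\mathbb R\to\mathbb R\cup\{+\infty\}.$$

Write $f^\star=\min f$, $\operatorname{gap}(x)=f(x)-f^\star$ and $\|v\|_H^2=v^\top Hv$. The work is divided between two clients.

- The **curvature client** receives nonnegative diagonal matrices $D,D'$ and factorizes the positive definite matrix $A^\top DA+D'$.
- The **gradient client** multiplies vectors by $A$ and $A^\top$, evaluates the losses, and performs *back-solves*, that is, solves with matrices already factorized.

**Arithmetic model.** Arithmetic is exact. As with exact line search, a monotone equation or convex minimization in one scalar variable is regarded as solved exactly with polylogarithmically many evaluations. These searches never involve $A$ or a factorization, so they affect only the count of remaining arithmetic.

**The method.** The state consists of a point $x$, widths $r\in\mathbb R^n_{>0}$, and a matrix $B$ made of rescaled rows of $A$. Two routines are used.

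- CENTER takes weights on the losses. It returns a point, primal widths $s$ and dual widths $p$.
- SKETCH turns $p$ into a small sample of rescaled rows and upper bounds on the dual norms of all rows.

---

**Algorithm 1** One refinement

1. **Input:** state $(x,r,B)$ and its parameters $(\Gamma,\Delta)$ from Section 4.2.
2. Set $S=\{1,\dots,n\}$ and $\kappa=4608\,d/\Delta$.
3. **For** $\nu=1,2,\dots$, while $S\ne\emptyset$:
   - Set $\pi_i=\frac1{2n}+\frac{\mathbf 1[i\in S]}{2|S|}$.
   - Compute $(x^\nu,s^\nu,p^\nu)=\text{CENTER}(x,r,B,\pi)$.
   - Compute $(r^\nu,B^\nu)=\text{SKETCH}(p^\nu)$.
   - Delete from $S$ every $i$ with $r_i^\nu\le\kappa s_i^\nu$.
4. With $P$ the number of rounds, **return** $x^+=\frac1P\sum_\nu x^\nu$, $r^+=\frac1P\sum_\nu s^\nu$, and the stacked matrix $B^+=\kappa P\,[B^1;\dots;B^P]$.

---

The full method repeats Algorithm 1, first while removing an auxiliary $\ell_1$ penalty and then while reducing the error (Appendix A.6).

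Special cases:

- Logistic, hinge, Poisson and $\ell_p$ losses give the usual regression problems. A separable regularizer adds $d$ rows to $A$.
- If $\ell_i$ is the indicator of a half-line, we obtain a linear program with $n$ inequalities in $d$ variables.

## 3 Related Work

**Lazy and delayed Hessians.** Doikov et al. (2023) and Chayti & Jaggi (2025) obtain a $\sqrt\tau$ dependence under a Lipschitz Hessian. When a Hessian costs $\tau$ gradients, the optimal black-box factor is $\tau^{1/3}$ for nonconvex problems (Adil et al., 2025; Chen et al., 2026; Wu et al., 2026). For convex problems it is $\tau^{1/7}$, up to logarithms (Zhang et al., 2026). These rates are polynomial in $1/\varepsilon$.

**Interior-point methods.** The closest step count is that of Lee & Sidford (2014; 2019). Data structures can amortize the changing matrices. For linear programs they give time $\tilde O(\sqrt d(\operatorname{nnz}(A)+d^2)+d^\omega)$ (Lee & Sidford, 2015) and $\tilde O(nd+d^{2.5})$ (van den Brand et al., 2021). Lee et al. (2019) treat general losses with $\tilde O(\sqrt n)$ steps. These methods maintain inverses explicitly, whereas we use each factorization as a black box.

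**Long steps and reused factorizations.** Trading factorizations for back-solves is established practice (Gondzio, 1996; Cipolla & Gondzio, 2022). Xiong & Freund (2024) analyze a first-order method rescaled by a central-path Hessian. The preprint arXiv:2612.24403 solves linear programs with $O(\log(n/\varepsilon))$ long steps, recentering through a nonlinear fixed-point equation. Logarithmically many long steps are therefore already known for linear programs.

**Matrix games.** Karmarkar et al. (2026) solve $\ell_2$–$\ell_1$ games with $\tilde O(\varepsilon^{-2/3})$ products. At the accuracy $1/d$ associated with an ellipsoidal rounding, this is $\tilde O(d^{2/3})$. We borrow their "smooth until proven guilty" principle. Our exponent is smaller because we maintain an $\ell_1$ outer bound on the level sets.

**Other ingredients.** CENTER is a variant of the proximal method of multipliers (Rockafellar, 1976), with a doubling rule inspired by width reduction (Christiano et al., 2011). Concentrating weight on unresolved rows recalls Clarkson (1995). SKETCH is $\ell_1$ Lewis-weight sampling (Talagrand, 1990; Cohen & Peng, 2015) and is not new.

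**Summary.** To our knowledge, no earlier method achieves $\tilde O(\sqrt d)$ products and back-solves with polylogarithmically many matrices per halving, even for linear programs.

## 4 Theoretical Analysis

Define the symmetrically perturbed losses and objective

$$\bar\ell_i(t,s)=\tfrac12\big[\ell_i(t+s)+\ell_i(t-s)\big],\qquad F(x,s)=c^\top x+\sum_i\bar\ell_i(a_i^\top x,s_i).$$

For convex losses, $F$ is jointly convex and $F(x,s)\ge f(x)$.

### 4.1 Assumptions

(A1) **Convexity:** Each $\ell_i$ is closed, proper, convex and not affine on $\mathbb R$.

(A2) **Bounded solution:** We know $x_0$ and $R$ such that some minimizer satisfies $\|x^\star-x_0\|_\infty\le R$.

(A3) **Interior start:** We know $r_0\in(0,R]$ and $F_0>0$ such that $F\big(x_0,(r_0\|a_i\|_2)_i\big)\le f^\star+F_0$.

**Discussion.** Affine losses can be absorbed into $c$. For logistic regression one may take $x_0=0$, $r_0=\min\{R,1/\max_i\|a_i\|_2\}$ and $F_0=2n$. For a linear program, (A3) says that the ball of radius $r_0$ around $x_0$ is feasible, and one may take $F_0=R\|c\|_1$.

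### 4.2 Optimality Measure

We track the error together with the shape of the level sets. Let $B$ consist of rescaled rows of $A$, with repetitions allowed, and let $H=B^\top B\succ0$. For $\Gamma\ge1$ and $\Delta>0$, call $(x,r,B)$ a **$(\Gamma,\Delta)$-rounding** if:

- (R1) $\|a_i\|_{H^{-1}}\le r_i$ for all $i$;
- (R2) $F(x,r)\le f^\star+\Delta$;
- (R3) $\|B(z-x)\|_1\le\Gamma\,(1+\operatorname{gap}(z)/\Delta)$ for all $z$.

In particular, $\operatorname{gap}(x)\le\Delta$. For a linear program in the coordinates $B(z-x)$, the Euclidean unit ball is feasible, and all $\Delta$-optimal points lie in the $\ell_1$ ball of radius $2\Gamma$.

### 4.3 Iteration Complexity

Fix $\varepsilon,\delta\in(0,\frac12)$ and put

$$K=\Big\lceil\log_2\frac{4R}{r_0\varepsilon}\Big\rceil,\qquad \Lambda=\ln\frac{nK}{\delta}.$$

The notation $\tilde O$ hides fixed powers of $\Lambda$.

---

**Theorem 4.1.** *Under (A1)–(A3), there is a randomized algorithm that, with probability at least $1-\delta$, returns $x$ with $f(x)-f^\star\le\varepsilon F_0$ using*

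- *$O(K\log n\log\log n)$ factorizations,*
- *$\tilde O(K\sqrt d)$ back-solves and products with $A$ and $A^\top$, and*
- *$\tilde O(Knd)$ further arithmetic operations and loss evaluations.*

---

**Interpretation.** The first two counts depend only logarithmically on $n$ and $R/r_0$. Since $f(x)$ is finite, hard constraints are satisfied exactly.

The theorem rests on three lemmas. In each, "with high probability" means with failure probability at most $\delta/(nK)^C$, for any chosen constant $C$.

**Lemma 4.2 (CENTER).** *Suppose we are given a $(\Gamma,\Delta)$-rounding with $\Gamma=\tilde O(d)$ and $\tilde O(d)$ rows in $B$, a factorization of $H$, and a positive probability vector $\pi$. Then we can compute $\bar x$ and $\bar s,\bar p>0$ such that:*

- *(C1) $F(\bar x,\bar s)\le f^\star+\Delta/2$;*
- *(C2) $\bar p_i\bar s_i\ge\pi_i\Delta/192$ for all $i$;*
- *(C3) $\sum_i\bar p_i|a_i^\top(z-z')|\le\operatorname{gap}(z)+\operatorname{gap}(z')+\Delta/4$ for all $z,z'$.*

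*With high probability, this takes $\tilde O(\sqrt\Gamma)$ products and back-solves, $\tilde O(n\Gamma)$ further operations, and no new factorization.*

**Lemma 4.3 (SKETCH).** *Let $A$ have rank $d$ and let $p>0$. We can compute $r>0$ and a matrix $B$ of $O(d\Lambda)$ rescaled rows of $A$ such that, with high probability,*

$$\|a_i\|_{(B^\top B)^{-1}}\le r_i\ \ \forall i,\qquad\sum_ip_ir_i\le6d,\qquad\|Bv\|_1\le O(\Lambda)\sum_ip_i|a_i^\top v|\ \ \forall v.$$

*This takes $O(\log\log n)$ factorizations, $\tilde O(1)$ products and back-solves, and $\tilde O(n)$ further operations.*

**Lemma 4.4 (Refinement).** *With high probability, Algorithm 1 turns a rounding as in Lemma 4.2 into a $(\Gamma_\star,\Delta/2)$-rounding with $O(d\Lambda^2)$ rows, in at most $1+\log_2n$ rounds. Here $\Gamma_\star=O(d\Lambda^3)$ does not depend on the input parameter $\Gamma$.*

All proofs are in Appendix A.

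### 4.4 Wall-Clock Complexity

Let one time unit cover a product with each of $A$ and $A^\top$, one back-solve, and $n\sqrt d$ further operations. For dense data this is $O(nd)$ work, the cost of one gradient. Let a curvature job take $\tau$ units. Up to logarithmic factors, the times per halving are as follows.

| Method | Problems | Factorizations | Wall-clock time |
|---|---|---|---|
| Short-step interior point | losses with constant-parameter barriers | $\sqrt n$ | $(1+\tau)\sqrt n$ |
| Lee–Sidford, refactorizing at each step | linear programs | $\sqrt d$ | $(1+\tau)\sqrt d$ |
| **Theorem 4.1** | **all convex losses** | $\mathbf 1$ | $\boldsymbol{\tau+\sqrt d}$ |

**Small delays.** If $\tau\le\sqrt d$, the delay changes our bound only by logarithmic factors.

**Large delays.** If $\tau\ge\sqrt d$, a halving takes the time of $\tilde O(1)$ curvature jobs. This covers dense data with classical linear algebra, where $\tau\asymp d$.

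The method does not need to know $\tau$. It simply waits for each job, and overlapping the two clients could save at most a factor of two.

## 5 Limitations and Future Work

- **Practical performance.** The constants and logarithmic factors are large, and we report no experiments.
- **Precision.** We do not analyze rounding errors or inexact scalar searches.
- **Total arithmetic.** For dense linear programs, we do not improve the $\tilde O(nd+d^{2.5})$ running time. For very sparse data, our $\tilde O(nd)$ overhead can exceed the cost of the products.
- **Scope.** The proof uses convexity and the generalized linear structure. We do not claim a matching lower bound.

## 6 Conclusion

Convex generalized linear models can be solved to high accuracy with $\tilde O(\sqrt d)$ cheap steps and polylogarithmically many factorizations per halving. On this class, the curvature delay is an additive cost.

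## A Missing Proofs

### A.1 Preliminaries

We use the following standard results.

**(T1) Smoothness of $\ell_m$** (Ball et al., 1994). For $m\ge2$, the convex function $h=\frac12\|\cdot\|_m^2$ satisfies $\langle\nabla h(e),e\rangle=\|e\|_m^2$ and

$$h(e+v)\le h(e)+\langle\nabla h(e),v\rangle+\tfrac{m-1}2\|v\|_m^2.$$

**(T2) Accelerated coordinate descent** (Allen-Zhu et al., 2016, after rescaling coordinates). Suppose a function is $L_k$-smooth along coordinate $k$ and 1-strongly convex in the norm $(\sum_k\mu_kv_k^2)^{1/2}$. Then $O(\sum_k\sqrt{L_k/\mu_k}\,\log(2/\rho))$ iterations reduce its expected optimality gap by a factor $\rho\in(0,1)$. An iteration uses one partial derivative and $O(1)$ linear combinations of iterates and coordinate vectors.

**(T3) Matrix Chernoff** (Tropp, 2012). Suppose independent positive semidefinite $d\times d$ matrices have norm at most 4, and their sum has mean $\beta I$. Then the sum is $\succeq\frac\beta2I$ with probability at least $1-d\exp(-\beta/32)$.

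**(T4) Symmetrization and contraction** (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let $b_k$ be independent, finitely supported random vectors, $\sigma_k$ independent random signs, and $U$ a bounded set. Then

$$\mathbb E\exp\Big(\tfrac1{16}\sup_{v\in U}\sum_k\big(|b_k^\top v|-\mathbb E|b_k^\top v|\big)\Big)\le\mathbb E\exp\Big(\tfrac14\sup_{v\in U}\Big|\sum_k\sigma_kb_k^\top v\Big|\Big).$$

### A.2 Proof of Lemma 4.2: Correctness

**Normalization.** Translate so that the center of the rounding is $0$. Rescale each row, and the argument of its loss, so that $r_i=1$. Multiply $f$ by $\Gamma/\Delta$, so that $\Delta=\Gamma$. Move the linear function $\frac12(\ell_i(1)-\ell_i(-1))t$ from each $\ell_i$ into the term $c^\top x$. This leaves $f$ and $F$ unchanged and makes $\ell_i(1)=\ell_i(-1)$. For the analysis only, add a constant so that $f^\star=0$.

The rounding conditions and convexity now give

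$$\|a_i\|_{H^{-1}}\le1,\qquad\sum_i\ell_i(t_i)\le\Gamma\ \text{ if }\|t\|_\infty\le1,\qquad\|Bz\|_1\le\Gamma+f(z).\tag{1}$$

Conditions (C1)–(C3) are invariant under these changes when $\bar s$ and $\bar p$ are rescaled accordingly.

**The routine.** Set

$$\eta=\tfrac1{24},\qquad\theta=\sqrt{8\Gamma},\qquad w=\eta\Gamma\pi,\qquad m=\max\{2,\ln n\}.$$

Let $T$ be the least positive integer with $\eta T\ge2\theta\log_2(2+nT)$. Thus $T=\tilde O(\sqrt\Gamma)$.

The index $i$ runs over the rows of $A$, the index $j$ over the rows $b_j^\top$ of $B$, and $k$ over both. Each row has a *gain* $\gamma_k$ and an *accumulator* $q_k$. Given their current values, define

$$\Psi(y)=\min_{t\in\mathbb R^n,\ s>0}\ \sum_i\Big[\bar\ell_i(t_i,s_i)-w_i\ln s_i+\frac{\gamma_i}2(q_i+y_i-t_i)^2\Big]+\frac12\|y-t\|_m^2,\tag{2}$$

$$\varphi(x)=c^\top x+\Psi(Ax)+\sum_j\frac{(b_j^\top x-\gamma_jq_j)^2}{2\gamma_j}.$$

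---

**Algorithm 2** CENTER

Start with $q=0$, $\gamma_i=1/n$ and $\gamma_j=1$. Repeat $T$ times:

1. Find $x$ with $\|\nabla\varphi(x)\|_{H^{-1}}(1+\|x\|_H)\le\eta$.
2. Let $(t,s)$ solve (2) at $y=Ax$. Put $p_i=w_i/s_i$, and define the residuals $e_i=a_i^\top x-t_i$ and $e_j=b_j^\top x/\gamma_j-q_j$.
3. Put $\alpha=\min\{1,\theta/\|e\|_\infty\}$ and update $q\leftarrow q+\alpha e$.
4. For each $k$ with $|q_k|\ge\theta$, reset $q_k$ to $0$ and double $\gamma_k$.

With sums taken over the steps and $\bar\alpha=\sum\alpha$, return

$$\bar x=\frac{\sum\alpha x}{\bar\alpha+\eta T},\qquad\bar s=\frac{\sum\alpha s}{\bar\alpha+\eta T},\qquad\bar p=\frac{\sum\alpha p}{2T}.$$

---

The resets keep the accumulated residuals small. The $\ell_m$ term limits the number of short steps, even when they are caused by rows with tiny gains.

**The inner minimum.** Since $\ell_i$ is not affine, it has affine minorants with two different slopes. Hence $\bar\ell_i$ has an affine minorant with a positive coefficient on $s$. The objective in (2) is therefore coercive, and its minimum is attained.

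The function $\Psi$ is convex. Keeping $(t,s)$ fixed and using (T1) shows that it is differentiable, with

$$\Psi(y+v)\le\Psi(y)+g^\top v+\tfrac12\sum_i\gamma_iv_i^2+\tfrac{m-1}2\|v\|_m^2,\qquad g_i=\gamma_i(q_i+e_i)+\nabla h(e_A)_i.\tag{3}$$

Here $e_A=(e_i)_i=y-t$, and we similarly write $e_B=(e_j)_j$. The optimality conditions of (2), written in the variables $t_i\pm s_i$, are

$$g_i\pm p_i\in\partial\ell_i(t_i\pm s_i).\tag{4}$$

**One step.** Drop the index $i$ temporarily. The subgradient inequality at $t-s$ gives $\ell(t+s)\ge\bar\ell(t,s)+s(g-p)$. Combining it with the subgradient inequality at $t+s$ gives, for every $u$,

$$\ell(u)\ge\bar\ell(t,s)+(g+p)(u-t)-2ps.$$

The symmetric argument gives the same bound with $g-p$ in place of $g+p$. Therefore

$$\ell(u)\ge\bar\ell(t,s)+g(u-t)+p|u-t|-2w.\tag{5}$$

Define

$$\Phi=c^\top x+\sum_i\bar\ell_i(t_i,s_i),\qquad W=g^\top e_A+(Bx)^\top e_B.$$

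Sum (5) at $u=a_i^\top z$ and add $c^\top z$. Substituting $t=Ax-e_A$ and $\nabla\varphi(x)=c+A^\top g+B^\top e_B$ gives

$$\begin{aligned}\Phi+\sum_ip_i|a_i^\top z-t_i|+W&\le f(z)+e_B^\top Bz+2\eta\Gamma+\nabla\varphi(x)^\top(x-z)\\&\le f(z)+e_B^\top Bz+3\eta\Gamma+\eta\|Bz\|_1.\end{aligned}\tag{6}$$

The last line uses Step 1, $\Gamma\ge1$ and $\|z\|_H\le\|Bz\|_1$.

**Energy.** By (T1),

$$W=\sum_k\gamma_k(q_k+e_k)e_k+\|e_A\|_m^2.$$

Since $\alpha\le1$, $\gamma_j\ge1$ and $\|e_A\|_m\ge\|e_A\|_\infty$, it follows that

$$\alpha W\ge\tfrac12\sum_k\gamma_k\big[(q_k+\alpha e_k)^2-q_k^2\big]+\tfrac\alpha2\|e\|_\infty^2.$$

The energy $\frac12\sum_k\gamma_kq_k^2$ starts at zero and is never negative. Let $G$ be the total increase of all gains so far. A reset removes at least $\gamma_k\theta^2/2$ from the energy and adds $\gamma_k$ to $G$. Hence, after any number of steps,

$$\sum\alpha W\ge\tfrac12\big(\theta^2G+\mathcal D\big),\qquad\mathcal D:=\sum\alpha\|e\|_\infty^2.\tag{7}$$

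**Averaging.** Consider the run after at most $T$ steps, with $\bar\alpha,\bar x,\bar s$ defined by the sums so far. Let $E=\sum\alpha e$, and suppose that

$$\|E\|_\infty\le\eta T.\tag{8}$$

The pair $(a_i^\top\bar x,\bar s_i)$ is the weighted average of the pairs $(t_i,s_i)$, with weights $\alpha$, and the pair $(E_i/(\eta T),0)$, with weight $\eta T$. Jensen's inequality and (1) give

$$(\bar\alpha+\eta T)F(\bar x,\bar s)\le\sum\alpha\Phi+\eta T\Gamma.$$

Multiply (6) by $\alpha$, sum over the steps, and use (7) and (8). For every $z$ we obtain

$$(\bar\alpha+\eta T)F(\bar x,\bar s)+\sum\alpha\sum_ip_i|a_i^\top z-t_i|+\tfrac12(\theta^2G+\mathcal D)\le\bar\alpha f(z)+\eta T\big(4\Gamma+2\|Bz\|_1\big).\tag{9}$$

All three terms on the left are nonnegative. Taking $z=0$, where $f(0)\le\Gamma$, yields

$$\theta^2G+\mathcal D\le4\Gamma T=\tfrac12\theta^2T.\tag{10}$$

**Induction.** We show that (8)–(10) hold after every step. Suppose $G\le T/2$ before a step, as is true initially. Every gain starts at $1/n$ or more, so each has been doubled at most $\log_2(1+nT/2)$ times.

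An accumulator never exceeds $2\theta$ in absolute value. Moreover, $E_k$ is the sum of the values discarded at earlier resets and the value of $q_k$ after Step 3. Thus

$$|E_k|\le2\theta\log_2(2+nT)\le\eta T.$$

This is (8). It implies (9) and (10), and (10) gives $G\le T/2$ after the step.

**Conclusion.** A step with $\alpha<1$ contributes $\theta\|e\|_\infty>\theta^2$ to $\mathcal D$. By (10), at most $T/2$ steps are of this kind. Hence $\bar\alpha\ge T/2$ at the end.

For (C1), take $z$ to be a minimizer in (9). Since $\|Bz\|_1\le\Gamma$, we get $F(\bar x,\bar s)\le12\eta\Gamma=\Gamma/2$.

For (C2), Cauchy–Schwarz gives

$$\bar p_i\bar s_i\ge\frac{\bar\alpha^2w_i}{2T(\bar\alpha+\eta T)}\ge\frac{w_i}8=\frac{\pi_i\Gamma}{192}.$$

For (C3), the right side of (9) is at most $2Tf(z)+\Gamma T/4$, by (1). Add the bounds for $z$ and $z'$, use

$$|a_i^\top(z-z')|\le|a_i^\top z-t_i|+|a_i^\top z'-t_i|,$$

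and divide by $2T$. $\square$

### A.3 Proof of Lemma 4.2: Cost

We must implement Step 1 of Algorithm 2. In this subsection, unmarked norms, orthogonality and projections refer to the inner product defined by $H$.

Gains only increase, and $G\le T/2$. Therefore, throughout the run,

$$\sum_i\gamma_i\le T,\qquad\#\{j:\gamma_j\ge2^l\}\le2^{-l}T\quad(l\ge1).\tag{11}$$

**Evaluating $\nabla\Psi$.** Replace the last term of (2) by $\frac\chi m\|y-t\|_m^m$, with $\chi>0$. The problem then splits into $n$ convex problems in two variables, each solved by nested scalar searches. Its solution also solves (2) if $e_A=0$ or $\chi\|e_A\|_m^{m-2}=1$.

To see that this equation is monotone in $\chi$, let $\mathcal V(\rho)$ be the minimum of the bracketed sum in (2) subject to $\|e_A\|_m\le\rho$. The function $\mathcal V$ is convex. The optimal radius $\rho(\chi)$ is nonincreasing and satisfies $\chi\rho^{m-1}\in-\partial\mathcal V(\rho)$. So $\chi\rho^{m-1}$, and hence $\chi\rho^{m-2}$, is nondecreasing. One more scalar search therefore evaluates $\nabla\Psi$ in $\tilde O(n)$ operations.

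**Curvature bounds.** Put

$$M=\sum_i\gamma_ia_ia_i^\top,\qquad Q(v)=\sum_j\frac{(b_j^\top v)^2}{\gamma_j},\qquad L=9m.$$

By (1), $\|Av\|_m\le3\|Av\|_\infty\le3\|v\|$. Hence (3) gives

$$\tfrac12Q(v)\le\varphi(x+v)-\varphi(x)-\nabla\varphi(x)^\top v\le\tfrac12\big(L\|v\|^2+v^\top Mv\big).\tag{12}$$

By (11), $\operatorname{tr}(H^{-1}M)\le T$. In particular, $\varphi$ is $(L+T)$-smooth and $(1/T)$-strongly convex.

**Exceptional subspaces.** Let $J=1+\lfloor\log_2T\rfloor$. For $1\le l\le J$, define

$$V_l=\operatorname{span}\{H^{-1}b_j:\gamma_j\ge2^l\}.$$

Let $V_0$ be spanned by $V_1$ and certain *stored directions*, defined below. These are kept for the whole run, and we will show that there are at most $T$ of them. Then $\dim V_l\le2^{1-l}T$ and $V_J=\{0\}$.

Decompose $v=v_\perp+\sum_{l<J}v_l$, where $v_\perp\perp V_0$ and $v_l\in V_l\cap V_{l+1}^\perp$. Let $\Pi$ be the projection onto $V_{l+1}$. If $\gamma_j\ge2^{l+1}$, then $b_j^\top v=b_j^\top\Pi v$. Since the gains $\gamma_j$ are powers of two,

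$$2^lQ(v)\ge\sum_{j:\gamma_j\le2^l}(b_j^\top v)^2\ge\|v\|^2-\|\Pi v\|^2\ge\|v_\perp\|^2+\|v_l\|^2.$$

Dividing by $2^l$ and averaging over $l$ gives

$$Q(v)\ge\frac1J\Big(\|v_\perp\|^2+\sum_{l<J}2^{-l}\|v_l\|^2\Big).\tag{13}$$

**Minimizing inside $V_0$.** Maintain an orthonormal basis of each block $V_l\cap V_{l+1}^\perp$, together with the images of the basis vectors under $A$ and $B$. For a basis vector $u$ in block $l$, set

$$\mu_u=2^{-l}/J,\qquad L_u=L+u^\top Mu.$$

By (12) and (13), these are valid parameters in (T2) for $\varphi$ restricted to $x+V_0$. The dimension and trace bounds give $\sum_u1/\mu_u\le2J^2T$ and $\sum_uL_u\le2LT+T$. By Cauchy–Schwarz,

$$\sum_u\sqrt{L_u/\mu_u}=\tilde O(T).$$

Carrying along the images of the iterates under $A$ and $B$, each coordinate iteration costs $\tilde O(n)$ operations and needs no product or back-solve. By (T2) and Markov's inequality, $\tilde O(nT)$ operations reduce the optimality gap within $x+V_0$ by the factor $1/(2JT(L+T))$, with high probability. This also covers computing the numbers $L_u$.

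**The solver.** Start at $x=0$ and repeat the following cycle until the test in Step 1 holds.

- (a) Reduce the gap within $x+V_0$ as just described.
- (b) Compute $\zeta=H^{-1}\nabla\varphi(x)$ and its component $\zeta_\perp$.
- (c) If $\zeta_\perp^\top M\zeta_\perp>\|\zeta_\perp\|^2$, store the direction $\zeta_\perp$. Otherwise set $x\leftarrow x-\zeta_\perp/(L+1)$.

A cycle uses $O(1)$ products and back-solves and $\tilde O(nT)$ further operations.

Stored directions are mutually orthogonal. After normalization, each satisfies $u^\top Mu>1$, and it continues to do so because $M$ only increases. Their number over the whole run is therefore at most $\operatorname{tr}(H^{-1}M)\le T$.

Now consider a cycle that stores nothing. Let $\mathcal G$ and $\mathcal G'\le\mathcal G$ be the values of $\varphi-\min\varphi$ before and after (a). Smoothness on $x+V_0$ gives $\|\zeta-\zeta_\perp\|^2\le\mathcal G/(JT)$. By (12) and (13),

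$$\mathcal G'\le\tfrac J2\big(\|\zeta_\perp\|^2+T\|\zeta-\zeta_\perp\|^2\big)\le\tfrac J2\|\zeta_\perp\|^2+\tfrac12\mathcal G.$$

By (12), the move in (c) decreases $\varphi$ by at least $\|\zeta_\perp\|^2/(2(L+1))$. The new gap is thus at most

$$\mathcal G'-\frac{\mathcal G'-\mathcal G/2}{J(L+1)}\le\Big(1-\frac1{2J(L+1)}\Big)\mathcal G.\tag{14}$$

Cycles that store a direction do not increase the gap.

**Number of cycles.** The exact minimizer $\hat x$ of $\varphi$ is an admissible choice in Step 1, so (10) applies to the step it would produce. That step has $\|e\|_\infty\le\theta T$. Hence

$$|b_j^\top\hat x|=\gamma_j|q_j+e_j|\le2\theta T^2.$$

It follows that $\|\hat x\|$ and the initial gap, which is at most $\frac12(L+T)\|\hat x\|^2$, are polynomial in $d$ and $\Lambda$. At gap $\mathcal G$ we have

$$\|\nabla\varphi(x)\|_{H^{-1}}^2\le2(L+T)\mathcal G,\qquad\|x-\hat x\|^2\le2T\mathcal G.$$

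By (14), the test in Step 1 holds after $\tilde O(1)$ cycles that store nothing. The whole run therefore has $\tilde O(T)$ cycles.

**Maintaining the bases.** There are at most $T$ stored directions and at most $T/2$ doublings of gains $\gamma_j$. A new vector is added to $V_0$ by Gram–Schmidt. When $\gamma_j$ reaches $2^l$, one Householder reflection turns the component of $H^{-1}b_j$ in block $l-1$, if nonzero, into a basis vector. That vector then moves to block $l$. Each event costs $O(1)$ products and back-solves and $\tilde O(nT)$ operations.

A product with $B$ or $B^\top$ reduces to one with $A$ or $A^\top$. The totals are thus $\tilde O(T)=\tilde O(\sqrt\Gamma)$ products and back-solves, and $\tilde O(nT^2)=\tilde O(n\Gamma)$ further operations. $\square$

### A.4 Proof of Lemma 4.3

The argument follows Talagrand (1990) and Cohen & Peng (2015). We include it to obtain the form used here.

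**Weights.** For $r>0$, define

$$H_r=\sum_i\frac{p_i}{r_i}a_ia_i^\top,\qquad\mathcal T(r)_i=\max\Big\{\|a_i\|_{H_r^{-1}},\frac1{np_i}\Big\}.$$

The map $\mathcal T$ is a $\frac12$-contraction in the metric $\|\ln r-\ln r'\|_\infty$. At $r_i=1/p_i$ we have $p_i\mathcal T(r)_i\in[1/n,1]$, because leverage scores are at most one. The initial distance from $r$ to $\mathcal T(r)$ is therefore at most $\ln n$.

With $D=\operatorname{diag}(p_i/r_i)$, we have $\|a_i\|_{H_r^{-1}}=\|D^{1/2}AH_r^{-1}a_i\|_2$. A Gaussian sketch with $O(\Lambda)$ rows estimates all these norms within a factor $\exp(\pm0.1)$ with high probability (Spielman & Srivastava, 2011). It needs one factorization and $O(\Lambda)$ products and back-solves.

Replace $r$ by the resulting estimate of $\mathcal T(r)$. If the distance from $r$ to $\mathcal T(r)$ was $\rho$, it becomes at most $\rho/2+0.15$. After $O(\log\log n)$ iterations it is at most $\ln2$.

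At that point $\|a_i\|_{H_r^{-1}}\le2r_i$. Moreover, each $i$ satisfies $r_i\le4\|a_i\|_{H_r^{-1}}^2/r_i$ or $r_i\le2/(np_i)$. Since $\sum_i(p_i/r_i)\|a_i\|_{H_r^{-1}}^2=d$, we get

$$d/4\le Z:=\sum_ip_ir_i\le4d+2\le6d.$$

**Sampling.** Draw $N=\lceil C\Lambda Z\rceil$ independent rows $b_k$, each equal to $a_i/r_i$ with probability $p_ir_i/Z$. Here $C$ is a sufficiently large constant. Put $\beta=N/Z=\Theta(\Lambda)$.

Then $\mathbb E\,B^\top B=\beta H_r$ and $\|b_k\|_{H_r^{-1}}^2\le4$. By (T3), $B^\top B\succeq\frac\beta2H_r\succeq4H_r$ with high probability. This gives $\|a_i\|_{(B^\top B)^{-1}}\le r_i$.

For the last claim, let $U=\{v:\sum_ip_i|a_i^\top v|\le1\}$ and $u_i=H_r^{-1}a_i/r_i$. The identity $v=\sum_ip_i(a_i^\top v)u_i$ shows that $U\subseteq\operatorname{conv}\{\pm u_i\}$. Also $|b_k^\top u_i|\le4$ and $\mathbb E(b_k^\top u_i)^2\le4/Z$.

Since $\cosh t\le1+t^2$ on $[-1,1]$, the right side of (T4) is at most

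$$2n\Big(1+\frac1{4Z}\Big)^N\le2n\exp(\beta/4).$$

For $v\in U$ we have $\mathbb E\|Bv\|_1\le\beta$. Markov's inequality now gives $\sup_{v\in U}\|Bv\|_1=O(\Lambda)$ with high probability. $\square$

### A.5 Proof of Lemma 4.4

In round $\nu$, (C2) gives $p_i^\nu s_i^\nu\ge\Delta/(384|S|)$ for $i\in S$. By Lemma 4.3,

$$\sum_{i\in S}\frac{r_i^\nu}{s_i^\nu}\le\frac{384|S|}\Delta\sum_ip_i^\nu r_i^\nu\le\frac{\kappa|S|}2.$$

At least half of $S$ is therefore deleted in each round, and $P\le1+\log_2n$.

If $i$ was deleted in round $\nu$, then

$$\|a_i\|_{((B^+)^\top B^+)^{-1}}\le\frac{r_i^\nu}{\kappa P}\le\frac{s_i^\nu}P\le r_i^+.$$

This is (R1). Condition (R2), with $\Delta/2$, follows from (C1) and the joint convexity of $F$. In particular, $\operatorname{gap}(x^+)\le\Delta/2$.

Finally, Lemma 4.3 and (C3) give

$$\|B^+(z-x^+)\|_1\le O(\kappa P^2\Lambda)\big(\operatorname{gap}(z)+\tfrac34\Delta\big)\le O(d\Lambda^3)\Big(1+\frac{\operatorname{gap}(z)}{\Delta/2}\Big).$$

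This is (R3). The matrix $B^+$ has $O(Pd\Lambda)=O(d\Lambda^2)$ rows. $\square$

### A.6 Proof of Theorem 4.1

For $\lambda>0$, let $f_\lambda(x)=f(x)+\lambda\|x-x_0\|_1$. This is an objective of the same form, with the $d$ coordinate vectors appended to $A$. The enlarged matrix has rank $d$ and at most $2n$ rows, and its weighted Gram matrices have the form $A^\top DA+D'$.

Write $F_\lambda$, $f_\lambda^\star$ and $\operatorname{gap}_\lambda$ for the associated quantities. The minimum is attained by coercivity, and

$$f^\star\le f_\lambda^\star\le f(x_0)\le f^\star+F_0.$$

**Initial rounding.** Take $\lambda=F_0/(dr_0)$, $x=x_0$, $B=I/r_0$ and $r_i=r_0\|a_i\|_2$. Condition (R1) holds with equality. By (A3), $F_\lambda(x_0,r)\le f^\star+2F_0\le f_\lambda^\star+2F_0$. Moreover,

$$\|B(z-x_0)\|_1\le\frac d{F_0}\big(f_\lambda(z)-f^\star\big)\le d\Big(1+\frac{\operatorname{gap}_\lambda(z)}{F_0}\Big).$$

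So this is a $(2d,2F_0)$-rounding of $f_\lambda$. We may assume $\Gamma_\star\ge2d$.

**Removing the penalty.** A $(\Gamma_\star,2F_0)$-rounding of $f_\lambda$ is a $(4\Gamma_\star,4F_0)$-rounding of $f_{\lambda/2}$. Condition (R1) is unchanged. Condition (R2) follows from

$$F_{\lambda/2}(x,r)\le f_\lambda^\star+2F_0\le f_{\lambda/2}^\star+3F_0,$$

and (R3) follows from

$$\operatorname{gap}_\lambda(z)\le f_\lambda(z)-f^\star\le2\big(f_{\lambda/2}(z)-f^\star\big)\le2\operatorname{gap}_{\lambda/2}(z)+2F_0.$$

By Lemma 4.4, one refinement restores a $(\Gamma_\star,2F_0)$-rounding, now of $f_{\lambda/2}$. After $K$ such halvings, $\lambda dR\le\varepsilon F_0/2$.

**Reducing the error.** Fix this $\lambda$ and perform $K$ more refinements. Then $\Delta=2^{1-K}F_0\le\varepsilon F_0/2$, and the final point satisfies

$$f(x)\le f_\lambda(x)\le f_\lambda(x^\star)+\tfrac12\varepsilon F_0\le f^\star+\lambda dR+\tfrac12\varepsilon F_0\le f^\star+\varepsilon F_0.$$

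**Total cost.** There are $2K$ refinements, each with $\Gamma\le4\Gamma_\star=\tilde O(d)$. A refinement factorizes $B^\top B$ once and makes $O(\log n)$ calls to CENTER and SKETCH. Lemmas 4.2 and 4.3 give the three stated counts. A union bound over the $O(K\log n)$ calls bounds the failure probability by $\delta$. $\square$
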